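# The Bias of the m out of n Bootstrap: Bounds, Converses, and the Role of Ties

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the m out of n bootstrap with replacement for bounded functions of a statistic of i.i.d. observations. Its bias is at most $12(m/n)\varphi_m$. Here $\varphi_m$ is the expected supremum of an empirical sum over a class containing the martingale increments of the bounded function, localized at radius $m^{-1/2}$. For each such class the bound, truncated at 1, is attained up to a constant if $m\ge2$ and either the population has no atoms or $m\le n^{1-\eta}$. We also show that, for any fixed population and $m\to\infty$, $m=o(n)$, the bootstrap is consistent for all statistics if and only if $m^2EK_n=o(n^2)$, where $K_n$ is the number of distinct observations. These results give a replacement for the condition on ties of Bickel, Götze and van Zwet. Their condition suffices when $m=O(n^{2/3})$ but, for populations without atoms, not beyond.

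**Key words and phrases:** Bootstrap, empirical process, martingale, subsampling, ties.

## 1. Introduction

When Efron's bootstrap fails, the usual advice is to resample $m=o(n)$ observations. For sampling without replacement, this advice rests on a theorem with almost no hypotheses (Politis and Romano (1994)). A sample drawn with replacement contains repeated values, and a statistic may react to them.

The general result for sampling with replacement is Theorem 2 of Bickel, Götze and van Zwet (1997), hereafter BGvZ. It asserts consistency for all $m=o(n)$, $m\to\infty$, provided the statistic is insensitive to $O(\sqrt m)$ ties. Without a condition on the statistic, the standard requirement is $m=o(\sqrt n)$; see Politis, Romano and Wolf (1999), Section 2.3.

In this paper, for i.i.d. data and bounded functions of a statistic,

- We show that the BGvZ theorem needs the additional hypothesis $m=O(n^{2/3})$ when the population has no atoms.
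- We replace the condition on ties by a bound on the bias, valid for every population and all $m\le n$. It involves only the complexity $\varphi_m$ of the martingale increments, and gives the whole range $m=o(n)$ when $\varphi_m$ is bounded.
- We prove that the bound has the exact worst case order for every class of increments, if $m\ge2$ and either the population has no atoms or $m\le n^{1-\eta}$.
- We determine, for each population, exactly which $m=o(n)$ work for all statistics at once.

Section 2 sets up the problem and examines the condition on ties. Section 3 gives the bound and its converse, and relates them to earlier work. Section 4 computes the bound when little or nothing is assumed about the statistic. Section 5 lists what we have not proved. The longer proofs and the examples are in the appendix.

## 2. Successes and failure of the condition on ties

Let $X_1,X_2,\dots$ be i.i.d. with law $F$ on a separable metric space $\mathcal X$, and let $\hat F_n$ be the empirical distribution of the first $n$. Throughout, $1\le m\le n$ and $\varepsilon=m/n$. For measurable $\psi:\mathcal X^m\to[0,1]$ put

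$$\theta_m(G)=\int\psi\,dG^m,\qquad B_{m,n}=\theta_m(\hat F_n),\qquad b(\psi)=EB_{m,n}-\theta_m(F).\tag{2.1}$$

The case to keep in mind is $\psi=h(T_m(\cdot,F))$, with $T_m$ a root and $h$ a bounded function. Then $B_{m,n}$ is the $B_{m,n}(F)$ of BGvZ. We call the bootstrap *consistent* if $B_{m,n}-\theta_m(F)\to0$ in probability. Substitution of $\hat F_n$ for $F$ in the root is treated in Corollary 1.

As BGvZ observe, $B_{m,n}$ is a weighted average of $U$ statistics of degree at most $m$. By Hoeffding's bound each has variance at most $\varepsilon/4$. Hence

$$|b(\psi)|\le E|B_{m,n}-\theta_m(F)|\le\tfrac12\sqrt\varepsilon+|b(\psi)|.\tag{2.2}$$

For $m=o(n)$, consistency is therefore equivalent to $b(\psi)\to0$.

We represent the resample as follows. Let $I_1,\dots,I_m$ be i.i.d. uniform on $\{1,\dots,n\}$, and let $R_i$ be the number of distinct values among $I_1,\dots,I_i$. Let $\xi_1,\xi_2,\dots$ be i.i.d. $F$, independent of the indices. Attach $\xi_r$ to the $r$th distinct index to appear, and let $Y_i$ be the value attached to $I_i$. Then $EB_{m,n}=E\psi(Y_1,\dots,Y_m)$. If $\mathcal A_i$ is the $\sigma$ field generated by $(I_j,Y_j)$, $j\le i$, then

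$$\mathcal L(Y_{i+1}\mid\mathcal A_i)=\Big(1-\frac{R_i}n\Big)F+\frac1n\sum_{r\le R_i}\delta_{\xi_r}.\tag{2.3}$$

### 2.1. When does the condition suffice?

Let $\psi$ be symmetric. Evaluate it at $\xi_1,\dots,\xi_{m-j}$, repeated with positive multiplicities that add to $m$. Let $\delta_m(j)$ be the largest absolute difference between the resulting expectation and $\theta_m(F)$, over all such multiplicities. Condition (3.11) of BGvZ is

$$\max_{j\le M\sqrt m}\delta_m(j)\to0\quad\text{for every }M<\infty.\tag{2.4}$$

**Proposition 1:** *Let $m\to\infty$ and $m=o(n)$.*

1) *If $m=O(n^{2/3})$, then (2.4) implies consistency.*
2) *If $F$ has no atoms and $\limsup m/n^{2/3}=\infty$, there are a symmetric statistic $T_m$ and a bounded continuous $h$ for which (2.4) holds and the bootstrap is inconsistent. Under $F$, $T_m$ is asymptotically standard normal, and it involves no unknown parameter.*

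**Proof:** Put $D=m-R_m$. Then $|b(\psi)|\le E\delta_m(D)$ and $ED\le m^2/(2n)$. Markov's inequality gives 1).

For 2), take a subsequence on which $m$ is strictly increasing and $m^{3/2}/n\to\infty$. Put $t_m=m^2/(8n)$ for these $m$, and $t_m=m^{3/4}$ for all others. Fix a set $C$ with $F(C)=1/2$. For a sample with distinct values $x_1,\dots,x_r$ define

$$T_m=r^{-1/2}\sum_{j\le r}(2\cdot1_C(x_j)-1)+1(m-r>t_m),$$

and let $h$ be the normal distribution function. Since $t_m/\sqrt m\to\infty$, the central limit theorem gives (2.4).

Now consider the resample along the subsequence. As long as at most $t_m$ repeats have occurred, each of the last $\lfloor m/2\rfloor$ draws is a repeat with conditional probability at least $(m/2-t_m)/n$. For large $n$ this is at least $m/(3n)$. So

$$P[D\le t_m]\le P[\mathrm{Bin}(\lfloor m/2\rfloor,m/(3n))\le m^2/(8n)]\to0.$$

Thus $T_m(Y_1,\dots,Y_m)$ tends in law to $\mathcal N(1,1)$, and the bias has a positive limit. □

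The difficulty in the BGvZ proof is step (k) of their appendix, $R_m/m=1+O_P(m^{-1/2})$. This leaves out a mean term of order $m/n$.

### 2.2. An example that the condition misses

Take $T_m=\sqrt m(\bar X_m-\mu)$, with variance $0<\sigma^2<\infty$, and repeat one observation $\lfloor\sqrt m\rfloor$ times. The limit law is the convolution of $\mathcal N(0,\sigma^2)$ with the law of $X_1-\mu$. So (2.4) fails for some bounded continuous $h$, although the bootstrap works for all $m=o(n)$.

## 3. The m out of n bootstrap and the increments of a statistic

We no longer require $\psi$ to be symmetric. Define

$$M_i(y_1,\dots,y_i)=\int\psi(y_1,\dots,y_i,z)\,dF^{m-i}(z),$$

$$d_i(x\mid y_1,\dots,y_{i-1})=M_i(y_1,\dots,y_{i-1},x)-M_{i-1}(y_1,\dots,y_{i-1}).\tag{3.1}$$

We call the functions $d_i(\cdot\mid y_1,\dots,y_{i-1})$ the *increments* of $\psi$.

By a *class* $\mathcal G$ we mean a nonempty set of measurable functions $g$ on $\mathcal X$ with $|g|\le1$ and $\int g\,dF=0$, closed under multiplication by numbers in $[-1,1]$. We assume that $\mathcal G$ has a countable subset from which each member can be approximated simultaneously in $L_2(F)$ and at any given finite set of points. The suprema below are then increasing limits of maxima over finite subsets. All the classes we use have this property.

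We say that $\psi$ is *of type* $\mathcal G$ if all its increments belong to $\mathcal G$. With $\|\cdot\|$ the norm of $L_2(F)$, let

$$\mathcal G^0=\{g\in\mathcal G:m\|g\|^2\le1\},\qquad\varphi_m=\varphi_m(\mathcal G,F)=E\sup_{g\in\mathcal G^0}\sum_{i=1}^mg(X_i).\tag{3.2}$$

Note that $\varphi_m$ involves neither $n$ nor any resampling.

One family of classes has a special role. For $t\ge1$ let

$$\mathcal O_t=\Big\{g:\int g\,dF=0,\ \sup g-\inf g\le1/t\Big\}.$$

Centered rational step functions, built from a countable base of $\mathcal X$, supply the countable subset. Every $\psi$ is of type $\mathcal O_1$. If changing one argument changes $\psi$ by at most $1/t$, then $\psi$ is of type $\mathcal O_t$.

**Theorem 1:** *For every $F$, every class $\mathcal G$, every $\psi$ of type $\mathcal G$ and all $m\le n$,*

$$|b(\psi)|\le12\,\frac mn\,\varphi_m,\qquad E|B_{m,n}-\theta_m(F)|\le\frac12\Big(\frac mn\Big)^{1/2}+12\,\frac mn\,\varphi_m.\tag{3.3}$$

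We first collect some standard facts. Write $\varphi=\varphi_m$ and

$$Z_j=\sup_{g\in\mathcal G^0}\sum_{r\le j}g(\xi_r),\qquad z(j)=EZ_j,\qquad v=\sup_{g\in\mathcal G^0}m\|g\|^2\le1.$$

The sequence $Z_j$ is a nonnegative submartingale, and $z$ is nondecreasing and subadditive.

Let $S$ be a sum of independent centered variables bounded by 1, with variance $s$. Then $ES^4\le s+3s^2$, so Hölder's inequality gives

$$E|S|\ge s(1+3s)^{-1/2}\ge\tfrac12\min(s,\sqrt s).\tag{3.4}$$

In particular $v\le2\varphi$. We also use two published inequalities, valid for countable symmetric classes of centered functions bounded by 1:

$$EZ_m^2\le\varphi^2+2\varphi+v,\qquad E\sup_{g\in\mathcal G^0}\sum_{r\le m}g^2(\xi_r)\le v+16\varphi.\tag{3.5}$$

The first is Theorem 11.10 of Boucheron, Lugosi and Massart (2013). The second is the usual consequence of symmetrization and contraction (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12).

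**Proof of Theorem 1:** For $0\le i<m$ put $g_i=d_{i+1}(\cdot\mid Y_1,\dots,Y_i)$. By (2.3),

$$a_i\equiv E[g_i(Y_{i+1})\mid\mathcal A_i]=\frac1n\sum_{r\le R_i}g_i(\xi_r).\tag{3.6}$$

The sum of the $g_i(Y_{i+1})$ is $\psi(Y_1,\dots,Y_m)-\theta_m(F)$. Hence $|b(\psi)|\le A\equiv\sum_iE|a_i|$. Since $R_i\le m$ is independent of the $\xi_r$, we have $EZ_{R_i}\le\varphi$ and $EZ_{R_i}^2\le EZ_m^2\le(1+\varphi)^2$.

Suppose first that $\varphi<1/2$. Then $v<1$, which forces $\mathcal G=\mathcal G^0$ because $\mathcal G$ is closed under shrinking. So $|a_i|\le Z_{R_i}/n$ and $A\le\varepsilon\varphi$.

Now let $\varphi\ge1/2$ and put $\lambda=\varepsilon(1+\varphi)\le3\varepsilon\varphi$. It suffices to show $|b(\psi)|\le4\lambda$, and we may assume $\lambda\le1/4$. Let $V=\sum_iE\|g_i\|^2$. Since $g_i/\max(1,\sqrt m\|g_i\|)\in\mathcal G^0$,

$$|a_i|\le n^{-1}Z_{R_i}(1+\sqrt m\|g_i\|).$$

The Cauchy–Schwarz inequality gives

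$$A\le\lambda(1+\sqrt V).\tag{3.7}$$

To bound $V$, put $L_i=M_i(Y_1,\dots,Y_i)-\frac12$, so that $|L_i|\le\frac12$. By (2.3),

$$E[L_{i+1}^2-L_i^2\mid\mathcal A_i]=2L_ia_i+E[g_i^2(Y_{i+1})\mid\mathcal A_i]\ge-|a_i|+(1-\varepsilon)\|g_i\|^2.$$

Take expectations, sum over $i$, and use $\varepsilon\le\lambda\le1/4$ and (3.7). This yields

$$\tfrac34V\le\tfrac14+A\le\tfrac14+\tfrac14(1+\sqrt V).$$

Hence $V\le1$ and $A\le2\lambda$. The second inequality in (3.3) follows from (2.2). □

No assumption on the size of the increments was needed. The boundedness of $\psi$ forces them to have average squared norm at most $1/m$, even along the resample. This is why only $\mathcal G^0$ matters.

**Theorem 2:** *Let $2\le m\le n$, and suppose that one of the following holds.*

A. *$F$ has no atoms.*

B. *$m\le n^{1-\eta}$ for some $\eta>0$.*

C. *$\mathcal G=\mathcal O_t$ for some $t\ge1$, and $m\le10^{-6}n$.*

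*Then there is a $\psi$ of type $\mathcal G$ with $\theta_m(F)=1/2$ and*

$$b(\psi)\ge c\min\Big\{1,\frac mn\,\varphi_m\Big\}.\tag{3.8}$$

*The constant $c>0$ is absolute in cases A and C, and depends only on $\eta$ in case B.*

The proof is in the appendix. In all three cases, the worst bias over functions of type $\mathcal G$ therefore has the exact order $\min\{1,m\varphi_m/n\}$.

**Corollary 1:** *Fix $F$ and classes $\mathcal G_m$, and put $\varphi_m=\varphi_m(\mathcal G_m,F)$. Let $m\to\infty$, $m=o(n)$.*

1) *If $m\varphi_m/n\to0$, the bootstrap is consistent for every sequence $\psi_m$ of type $\mathcal G_m$. The converse holds under A, B (with $\eta$ fixed) or C.*
2) *If $F$ has no atoms, consistency holds for all such $\psi_m$ and all such sequences $m$ if and only if $\sup_m\varphi_m<\infty$.*
3) *Let $\psi_m=h(T_m(\cdot,F))$ with $h$ uniformly continuous. Suppose that $T_m(X^*,\hat F_n)-T_m(X^*,F)\to0$ in probability, where $X^*$ is the resample. Then consistency persists when $\hat F_n$ replaces $F$ in the root.*

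**Proof:** Sufficiency in 1) and 2) is Theorem 1. If $m\varphi_m/n\not\to0$, pass to a subsequence on which it stays away from 0 and $m$ is strictly increasing. Use the functions of Theorem 2 for these $m$, and $\psi_m=1/2$ for the others.

If $\varphi_m$ is unbounded, choose increasing sequences $m_k$ and $n_k=\lceil m_k\varphi_{m_k}\rceil$ with $\varphi_{m_k}\to\infty$. Put $m(n_k)=m_k$, and $m(n)=\lceil\sqrt n\rceil$ otherwise. Then 1) gives inconsistency.

Part 3) follows by bounded convergence. □

The hypothesis in 3) is our counterpart of (3.13) in BGvZ. For a root $\tau_m(\hat\vartheta_m-\vartheta(F))$ it reduces to $\tau_m(\vartheta(\hat F_n)-\vartheta(F))\to0$ in probability.

Several earlier results are related to these.

Giné and Zinn (1990) characterize the bootstrap central limit theorem for the empirical process by the Donsker property. Part 2) of Corollary 1 is an analogue for nonlinear statistics, which need not have a limit law or a derivative. Su (2026) proves consistency for all $m=o(n)$, $m\to\infty$, for the recentered and rescaled zeroth Betti curve, a statistic that reacts to ties.

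Stam (1978) bounds the relative entropy between sampling without and with replacement from an urn with $K$ colours by

$$\frac{(K-1)m(m-1)}{2(n-1)(n-m+1)}.\tag{3.9}$$

See also Diaconis and Freedman (1980) and Johnson, Gavalakis and Kontoyiannis (2024). Han and Niles-Weed (2024, 2026) give $\chi^2$ bounds of this kind that cover noisy observations. These inequalities control all statistics at once, so they cannot exploit the form of a particular one. A threshold of order $n/\sqrt K$ also appears in the sample amplification problem of Axelrod et al. (2022).

As for the methods, the telescoping behind (3.6) is Lindeberg's device, in the sequential form familiar from Marton (1986). Localized suprema such as (3.2) are standard in learning theory; see Bartlett, Bousquet and Mendelson (2005). The statistic in Theorem 2 learns a function on one part of the sample and bets on it in the rest, as in Shekhar and Ramdas (2024).

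## 4. Performance of $B_{m,n}$ for arbitrary statistics

Let $p_0\ge p_1\ge\dots$ be the masses of the atoms of $F$, continued by zeros if necessary, and let $\tau=1-\sum p_j$. Put $w(p)=\min(mp,\sqrt{mp})$ and

$$\Phi_t=\min_{k\ge0}\Big\{\sqrt k+\frac1t\Big(m\tau+\sum_{j>k}w(p_j)\Big)\Big\}.\tag{4.1}$$

**Theorem 3:** *For every $F$, $m\ge1$ and $t\ge1$,*

$$\tfrac1{32}\Phi_t\le\varphi_m(\mathcal O_t,F)\le2\Phi_t.\tag{4.2}$$

*Consequently, for $2\le m\le10^{-6}n$, the worst bias over functions of type $\mathcal O_t$ is $\min\{1,m\Phi_t/n\}$, up to absolute constant factors.*

The proof is in the appendix. For $t=1$, the worst bias is the total variation distance between the unconditional law of the resample and $F^m$.

Let $K_n$ be the number of distinct values among $X_1,\dots,X_n$.

**Corollary 2:** *Fix any $F$, and let $m\to\infty$, $m=o(n)$.*

1) *The bootstrap is consistent for every sequence $\psi_m$ if and only if*
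$$m^2EK_n/n^2\to0.\tag{4.3}$$
*The same is true if only symmetric $\psi_m$ are admitted.*
2) *It is consistent for all $\psi_m$ of type $\mathcal O_{\sqrt m}$, along every such sequence $m$, if and only if $\tau=0$ and $\sum_j\sqrt{p_j}<\infty$. If $\tau>0$, it is consistent for all such $\psi_m$ exactly when $m=o(n^{2/3})$.*

**Proof:** Put $\pi_k=\tau+\sum_{j>k}p_j$. When $t=1$, raising $k$ past an atom with $mp_j\ge1$ does not increase the expression in (4.1). Hence $\Phi_1=\min_k(\sqrt k+m\pi_k)$. Let

$$H=\min_k(k+n\pi_k)=n\tau+\sum_{j\ge1}\min(1,np_j).$$

Since $EK_n=n\tau+\sum_{j\ge0}(1-(1-p_j)^n)$, we have $H/2\le EK_n\le1+H$.

The numbers $x=\varepsilon\Phi_1$ and $y=\varepsilon^2H$ satisfy $x\le\sqrt y+y$ and $y\le x^2+x$. So (4.3) is equivalent to $\varepsilon\Phi_1\to0$, and Corollary 1 gives 1). Symmetrizing $\psi_m$ changes neither $B_{m,n}$ nor $\theta_m(F)$.

For 2), note that

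$$\Phi_{\sqrt m}=\min_k\Big\{\sqrt k+\sqrt m\,\tau+\sum_{j>k}\min(\sqrt m\,p_j,\sqrt{p_j})\Big\}.$$

This lies between $\sqrt m\,\tau$ and $\sqrt m$. By monotone convergence it is bounded in $m$ if and only if $\tau=0$ and $\sum\sqrt{p_j}<\infty$. Now argue as in Corollary 1, using case C. □

The sufficiency of (4.3) can also be deduced from (3.9). The new part is its necessity for each individual $F$. The condition in 2) is the Borisov–Durst condition for the class of all sets to be Donsker; see Dudley (1999), Section 7.3.

The Efron–Stein inequality gives $\operatorname{Var}K_n\le EK_n$. So (4.3) is equivalent to $m\sqrt{K_n}/n\to0$ in probability, and this quantity is observable. Some cases follow.

| Population | Consistent for all statistics if and only if |
|---|---|
| $\tau>0$ | $m=o(n^{1/2})$ |
| $\tau=0$, $p_j\asymp(j+1)^{-\alpha}$, $\alpha>1$ | $m=o(n^{1-1/(2\alpha)})$ |
| geometric | $m=o(n/\sqrt{\log n})$ |
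| finite support | always, given $m=o(n)$ |

## 5. Conclusions

The bias of the m out of n bootstrap is governed by how much an increment of the statistic can overfit the observations already drawn. Theorem 1 bounds this effect, and Theorem 2 shows that the class of increments alone allows no better bound.

The results have the following limits.

- We have no converse for a general class when $F$ has atoms and $m=n^{1-o(1)}$.
- The statistic in Theorem 2 is built for the given $F$ and uses the order of the observations. The converse concerns all functions of type $\mathcal G$, and a narrower family may allow larger $m$.
- We do not claim that (2.4) implies our condition. For $m=O(n^{2/3})$ either may be used.
- We treat the estimation of $\theta_m(F)$. Passing to $\theta_n(F)$ requires, as in BGvZ, that $\theta_m(F)$ converge.

## Appendix

**Proof of Theorem 3:** *Upper bound.* We prove a little more. Let $c_r$ be finitely many fixed nonnegative integers, put $\chi=\sum c_r^2/m$, and take $\mathcal G=\mathcal O_t$. We claim that

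$$E\sup_{g\in\mathcal G^0}\sum_rc_rg(\xi_r)\le2\max(\chi,\sqrt\chi)\,\Phi_t.\tag{a}$$

The sum equals $\int g\,d\nu$, where $\nu=\sum c_r(\delta_{\xi_r}-F)$. Let $\alpha_j$ be the atom of mass $p_j>0$, and fix $k\ge1$. By the Cauchy–Schwarz inequality, the atoms $\alpha_0,\dots,\alpha_k$ contribute at most

$$m^{-1/2}E\Big(\sum_{j\le k}\nu\{\alpha_j\}^2/p_j\Big)^{1/2}\le\sqrt{(k+1)\chi}\le2\sqrt{k\chi}.$$

On the rest of the space use $|g|\le1/t$. Since $\sum c_r\le m\chi$,

$$E|\nu\{\alpha_j\}|\le\min(2\chi mp_j,\sqrt{\chi mp_j})\le2\max(\chi,\sqrt\chi)\,w(p_j).$$

The expected total variation of $\nu$ off the atoms of $F$ is at most $2\chi m\tau$. If $k=0$, replace $g$ by $g-g(\alpha_0)$ when $F$ has an atom. This function is also bounded by $1/t$, and the integral is unchanged because $\nu$ has total mass 0.

Minimizing over $k$ proves (a). The choice $c_1=\dots=c_m=1$ gives $\varphi\le2\Phi_t$.

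*Lower bound.* Take $J\ge2m^2$. Let the disjoint sets $C_j$ be the atoms $\alpha_1,\dots,\alpha_J$ together with $J$ pieces of the nonatomic part, each of mass $\tau/J$. Omit sets of mass zero. The masses $q_j$ are at most $1/2$. Put $w_j=w(q_j)$.

We first find numbers $e_j$ with

$$0\le e_j\le w_j/t,\qquad\sum e_j^2\le1,\qquad\sum e_j\ge\Phi_t/2-o(1)\quad(J\to\infty).\tag{b}$$

This is the familiar duality between $\ell_1$ and $\ell_2$ (Holmstedt (1970)). If $\sum(w_j/t)^2\le1$, take $e_j=w_j/t$ and compare with $k=0$ in (4.1).

Otherwise take $e_j=\min(w_j/t,s)$, with $s$ chosen so that $\sum e_j^2=1$. Then $s\ge(2J)^{-1/2}\ge m/J$. So the sets with $w_j/t>s$ are atoms, namely $\alpha_1,\dots,\alpha_k$ for some $k\ge0$. Since $ks^2\le1$,

$$\sum e_j\ge\frac1s\sum e_j^2\ge\sqrt k,\qquad\sum e_j\ge\frac1t\Big(m\tau+\sum_{k<j\le J}w(p_j)\Big).$$

Averaging these two bounds gives (b).

Put $\omega_j=e_j/w_j\le1/t$ and $D_j=\sum_{i\le m}1_{C_j}(X_i)-mq_j$. Let

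$$f=\sum_j\omega_j1(D_j>0)1_{C_j},\qquad g=f-\int f\,dF\in\mathcal O_t.$$

Then

$$\sum_{i\le m}g(X_i)=S\equiv\sum_j\omega_jD_j^+,\qquad m\|g\|^2\le Q\equiv\sum_jmq_j\omega_j^21(D_j>0).$$

By (3.4), $ED_j^+\ge w_j/8$, so $ES\ge\sum e_j/8$. Since $P[D_j>0]\le\min(1,mq_j)$, we have $EQ\le\sum e_j^2\le1$.

Each summand of $Q$ is at most 1: if $mq_j\le1$ because $\omega_j\le1$, and otherwise because $mq_j\omega_j^2=e_j^2$. Increasing functions of two different multinomial counts are nonpositively correlated. Hence $E[D_j^+Q]\le2ED_j^+$, and

$$E[S\sqrt{1+Q}]\le E[S(1+Q/2)]\le2ES.$$

Since $g/\sqrt{1+Q}\in\mathcal G^0$, the Cauchy–Schwarz inequality gives

$$\varphi\ge E\frac S{\sqrt{1+Q}}\ge\frac12ES\ge\frac1{16}\sum e_j.$$

Let $J\to\infty$ and use (b) to obtain (4.2). The last assertion of the theorem follows from Theorems 1 and 2. □

**Proof of Theorem 2:** We may assume $\varphi>0$. Let $1\le\ell\le m/2$. A *rule* is a measurable choice of $g$ from a finite subset of $\mathcal G^0$, as a function of the first $\ell$ observations. Its *gain* is

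$$\gamma=E\sum_{r\le R_\ell}g(\xi_r),$$

where $g$ is chosen from $Y_1,\dots,Y_\ell$. Clearly $\gamma\le\varphi$.

*Step 1: from a rule to a statistic.* We show that a rule with gain $\gamma>0$ yields a $\psi$ of type $\mathcal G$ with $\theta_m(F)=1/2$ and

$$b(\psi)\ge\frac1{240}\Big(\frac\gamma\varphi\Big)^2\min(1,\varepsilon\varphi).\tag{c}$$

Put $u=\min(1,\varphi)$, $\Lambda=\max(1,\varepsilon\varphi)$ and $\kappa=\gamma/(15\varphi\Lambda)\le1$. Given $y_1,\dots,y_m$, choose $g$ from $y_1,\dots,y_\ell$ by the rule. Set $W_i=0$ for $i\le\ell$, and

$$W_{i+1}=W_i+\frac\kappa2(1-W_i^2)\,g(y_{i+1})\quad(\ell\le i<m),\qquad\psi=\frac{1+W_m}2.$$

By induction $|W_i|\le1$. Since $\int g\,dF=0$, we have $M_i=(1+W_i)/2$ identically. So $\theta_m(F)=1/2$, and each increment is a multiple of $g$ by a number in $[0,1]$. Thus $\psi$ is of type $\mathcal G$.

Now evaluate $\psi$ on the resample, and put $U_i=\sum_{r\le R_i}g(\xi_r)$. By (2.3),

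$$b(\psi)=\frac\kappa{4n}\sum_{i=\ell}^{m-1}E[(1-W_i^2)U_i].\tag{d}$$

Values that first appear after time $\ell$ contribute mean zero to $U_i$, so $EU_i=\gamma$. Also $|U_i|\le Z_{R_i}$. By (3.5) and $v\le2\varphi$,

$$EU_i^2\le\varphi^2+4\varphi\le5\varphi^2/u.\tag{e}$$

Split $W_i$ into its predictable and martingale parts with respect to $(\mathcal A_i)$. Note that $\varepsilon\varphi\le u\Lambda$ and $v\le2u$. By (e), the predictable part has $L_2$ norm at most

$$\frac\kappa2\,\varepsilon\,\frac{\sqrt5\,\varphi}{\sqrt u}\le\frac\kappa2\sqrt{5u}\,\Lambda.$$

By (2.3) and (3.5), the martingale part has second moment at most

$$\frac{\kappa^2}4\sum_{j=\ell}^{m-1}Eg^2(Y_{j+1})\le\frac{\kappa^2}4\{v+\varepsilon(v+16\varphi)\}\le\frac{\kappa^2}4\,20u\Lambda.$$

Therefore $(EW_i^2)^{1/2}\le\frac32\kappa\sqrt{5u}\,\Lambda$. Since $W_i^2\le|W_i|$, this and (e) give

$$|E[W_i^2U_i]|\le\tfrac{15}2\kappa\varphi\Lambda=\gamma/2.$$

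So (d) is at least $\kappa\varepsilon\gamma/16$, which is the right side of (c).

It remains to find, in each case, a rule whose gain is at least a constant times $\varphi$. We use repeatedly the following consequence of subadditivity:

$$z(k)\le\lceil k/j\rceil z(j)\quad(j\ge1,\ k\ge0).\tag{f}$$

*Step 2: case A.* Take $\ell=\lfloor m/2\rfloor\ge m/3$. Almost surely, the distinct values among $Y_1,\dots,Y_\ell$ are exactly $\xi_1,\dots,\xi_{R_\ell}$. Choose $g$ to maximize the sum over these distinct values. As the finite subset of $\mathcal G^0$ grows, the gain tends to $Ez(R_\ell)$.

By (f), $z(R_\ell)\ge\varphi R_\ell/(2m)$. Also $ER_\ell\ge\ell-\ell^2/(2n)\ge m/4$. So some rule has gain at least $\varphi/9$.

*Step 3: a rule for general $F$.* When $F$ has atoms, repeated indices cannot be recognized from the values. Choose $g$ instead to maximize

$$\sum_{i\le\ell}g(Y_i)=\sum_{r\le R_\ell}c_rg(\xi_r),$$

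where $c_r$ is the multiplicity of the $r$th index.

Condition on the indices and average over permutations of $\xi_1,\dots,\xi_{R_\ell}$. By convexity, the supremum of this sum over $\mathcal G^0$ has conditional expectation at least $(\ell/R_\ell)z(R_\ell)$. By (f), this is at least $z(\ell)/2$. Hence the supremum of the gains of all rules is at least

$$\tfrac12z(\ell)-\Delta_\ell,\qquad\Delta_\ell\equiv E\sup_{g\in\mathcal G^0}\sum_{r\le R_\ell}(c_r-1)g(\xi_r).\tag{g}$$

*Step 4: case B.* Let $N_j$ be the number of $r$ with $c_r\ge j$. Then

$$\Delta_\ell\le\sum_{j\ge2}Ez(N_j),\qquad EN_j\le n(\ell/n)^j/j!.$$

Put $\ell'=\lceil\ell^2/n\rceil$, so that $EN_j\le\ell'$ for $j\ge2$. By (f), $z(N_j)\le\min(1+N_j/\ell',N_j)\,z(\ell')$. Since $\ell/n\le n^{-\eta}$,

$$\Delta_\ell\le z(\ell')\sum_{j\ge2}\min\{2,n^{1-j\eta}/j!\}\le\Gamma z(\ell'),\qquad\Gamma=1+2/\eta.\tag{h}$$

Define $\ell_0=\lfloor m/2\rfloor$ and $\ell_{s+1}=\lceil\ell_s^2/n\rceil$. We have $2\ell_0/n\le n^{-\eta}$. If $\ell_s>\sqrt n$, then $2\ell_{s+1}/n\le(2\ell_s/n)^2$. If $\ell_s\le\sqrt n$, then $\ell_{s+1}=1$. So the sequence reaches 1 in a number of steps bounded in terms of $\eta$ alone.

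Stop at the first $s$ for which $\ell_s=1$ or $z(\ell_{s+1})\le z(\ell_s)/(4\Gamma)$, and take $\ell=\ell_s$. Since $\Delta_1=0$, (h) shows that in either event the bound (g) is at least

$$z(\ell_s)/4\ge(4\Gamma)^{-s}z(\ell_0)/4\ge(4\Gamma)^{-s}\varphi/12.$$

*Step 5: case C.* Take $\ell=\lfloor m/2\rfloor$, so that $z(\ell)\ge\varphi/3$. Apply (a) conditionally on the indices, with weights $c_r-1$. Here

$$E\chi\le\frac1mE\sum_rc_r(c_r-1)=\frac{\ell(\ell-1)}{mn}\le\frac\varepsilon4.$$

So $E\max(\chi,\sqrt\chi)\le\sqrt\varepsilon$. By (4.2), whose proof did not use Theorem 2, $\Delta_\ell\le2\sqrt\varepsilon\,\Phi_t\le64\sqrt\varepsilon\,\varphi$. For $\varepsilon\le10^{-6}$, the bound (g) exceeds $\varphi/10$.

In each case (c) now gives (3.8). □

### Checking the condition in examples

**Example 1 Order statistics:** Suppose $\mathcal G$ lies in a linear space of dimension $k$. Expanding in an orthonormal basis gives $\varphi_m\le\sqrt k$. The increments of $\psi=1(X_{(r)}\le s)$ are multiples of $1(x\le s)-F(s)$. So $|b(\psi)|\le12m/n$ for every $F$, every rank $r$ and every $s$. This covers the distribution functions of medians and extremes, with no assumption on densities or tails.

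**Example 2 Functions of a mean:** Let $X_i\in R^q$ have mean $\mu$ and $E|X_1-\mu|^2=\sigma^2$. Let $\psi=h(\sqrt m(\bar X_m-\mu))$, where $0\le h\le1$, $|\nabla h|\le L$, and $\nabla h$ has Lipschitz constant $L'$.

Each increment is a centered version of $\bar h((x-\mu)/\sqrt m)$, where $\bar h$ obeys the same bounds. By Taylor's formula, this function is a constant, plus a linear term with coefficient of norm at most $L/\sqrt m$, plus a remainder of size at most $L'|x-\mu|^2/(2m)$. Hence $\varphi_m\le L\sigma+L'\sigma^2$, whatever the dimension. Thus every $m=o(n)$ works, including for the example of Section 2.2.

**Example 3 Statistics that are Lipschitz in each observation:** Let the metric $\rho$ on $\mathcal X$ be bounded by 1, and suppose

$$|T_m(x)-T_m(y)|\le m^{-1/2}\sum_i\rho(x_i,y_i).$$

This holds for $\sqrt m$ times the optimal value of any empirical optimization problem with 1-Lipschitz costs, with any deterministic centering.

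If $0\le h\le1$ is 1-Lipschitz, then $h(T_m)$ is of type $\mathcal G$, the class of centered $m^{-1/2}$-Lipschitz functions. Here $\mathcal G=\mathcal G^0$, and

$$\varphi_m=\sqrt m\,E\,\mathcal W(\hat F_m,F),$$

where $\mathcal W$ is the Kantorovich distance.

On $[0,1]^d$ with the maximum metric, $E\mathcal W$ is $O(m^{-1/2})$ for $d=1$, $O((\log m/m)^{1/2})$ for $d=2$, and $O(m^{-1/d})$ for $d\ge3$. These orders hold for every $F$ and are exact for uniform $F$ (Ajtai, Komlós and Tusnády (1984), Bobkov and Ledoux (2021)). The bootstrap is therefore consistent for

$$m=o(n),\qquad m=o(n/\sqrt{\log n}),\qquad m=o(n^{2d/(3d-2)})$$

respectively. All three ranges extend beyond $n^{2/3}$. For uniform $F$, Corollary 1 shows that none can be enlarged for functions of type $\mathcal G$. □
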